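# The Complexity of Causal Reasoning in Semi-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-stationary time series, every variable cycles through its causal mechanisms with a period of its own. Gao et al. introduced this model together with an algorithm for discovering its causal graph. We ask whether the graph, once known, can be read: does one series ever influence another, and are two given nodes d-separated? If the periods are pairwise coprime, influence is reachability in the summary graph. If just two periods share a factor 2 and all other pairs are coprime, it is PSPACE-complete. Deciding d-separation is PSPACE-complete even with pairwise coprime periods, at most one parent per node, and a summary graph that is a single cycle. We also show that two parameters of the summary graph determine whether d-separation is polynomial, coNP-complete or PSPACE-complete. The hardness extends to the stability of linear models. It also extends to binary models that satisfy all the assumptions of Gao et al. and in which two series are either independent or almost equal.

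## 1 Introduction

A causal graph is discovered in order to be used. Its directed paths say which interventions can matter, and its d-separations say which conditional independences hold. In a finite graph, both can be read off in linear time. The graph of a stationary time series, such as the output of PCMCI (Runge et al., 2019), is infinite. However, it repeats at every step, and both questions remain tractable.

Gao et al. (2023) replaced stationarity by *semi-stationarity*. Each series $\mathbf X^j$ has its own period $\omega_j$, and their algorithm PCMCI$_\Omega$ returns one parent set for each of its phases. The output therefore grows with the sum of the periods. The graph it describes repeats only after $\Omega=\mathrm{LCM}(\omega_1,\dots,\omega_n)$ steps, which can be exponentially larger.

The interaction of the periods matters even in small examples. Suppose $X_{t-1}\to H_t$ is present only for even $t$, and $H_{t-1}\to Y_t$ only when $\omega$ divides $t$. Then $X$ influences $Y$ exactly when $\omega$ is odd. One might hope that a few such divisibility checks always suffice, so that the graph never has to be unrolled over $\Omega$ steps.

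In this paper, we show that they do not, and we identify cases in which unrolling can be avoided. Our contributions are:

- We find a sharp arithmetic threshold. Influence is decided by the summary graph when the periods are pairwise coprime, and one pair of periods with greatest common divisor 2 makes it PSPACE-complete. For d-separation, a single feedback loop with pairwise coprime periods is already PSPACE-complete.
- We prove a trichotomy for d-separation according to the shape of the summary graph.
- We transfer the hardness to binary and linear models. We also show that a running time linear in $\Omega$ is essentially optimal under the Strong Exponential Time Hypothesis (SETH).

### 1.1 Related Work

Gerhardus et al. (2023) decide separation in infinite stationary graphs. They reduce it to a search for common ancestors, which they solve through linear Diophantine equations. We reuse their reduction and their treatment of lag-one autodependence. Jahn et al. (2025) bound how much of a stationary graph is needed for causal identification, and Reiter (2026) studies identification in periodic linear models. To our knowledge, the cost of giving each variable its own period has not been examined.

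Encoding truth assignments by residues goes back to Stockmeyer and Meyer (1973). For graphs with periodically available edges, Morawietz and Wolf (2021) place a pursuit game between NP-hardness and PSPACE. PSPACE-completeness is known for temporal graphs with symbolically encoded schedules (Austin et al., 2024). It is also known for periodically updated Boolean networks, whose nodes store the state of a computation (Perrot et al., 2025).

The closest technical work is by Göller and Lohrey (2013). They combine the serializability of PSPACE (see Barrington, 1989; Cai and Furst, 1991) with small-space conversion of residues to binary (Chiu et al., 2001). This gives PSPACE-hardness results for one-counter automata and for timed automata with modulo tests. Our Lemma 3.4 is a variant of their technique, and we do not claim it as new.

Those automata carry a control state through every test, and may test a modulus in many states. A causal path has only its current variable and time, and under coprimality each modulus is visible to one variable alone. Lemma 3.5, which overcomes both restrictions on a single cycle, is the main new step. Its counting argument is in the spirit of Chinese remainder group testing (Eppstein et al., 2007).

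## 2 Reading a Semi-Stationary Graph

Section 2.1 defines the graphs and the two queries. Section 2.2 states the assumptions.

### 2.1 Preliminaries

Write $[b]=\{1,\dots,b\}$. A *variable* is a whole series $\mathbf X^j$, and a *node* is a single $X^j_t$. Every node is its own ancestor. Time ranges over $\mathbb Z$, which describes the process in equilibrium.

**Definition 2.1** (*Semi-Stationary Graph*). Fix periods $\omega_1,\dots,\omega_n$ and parent index sets $\mathrm{pInd}^j_r\subseteq[n]\times[\tau_{\max}]$ for $0\le r<\omega_j$. The graph $\mathcal G$ has nodes $X^j_t$ and parents
$$\mathrm{Pa}(X^j_t)=\{X^i_{t-\tau}:(i,\tau)\in \mathrm{pInd}^j_{t\bmod\omega_j}\}.$$
Each index set is given as a binary matrix, so the input size is $N=n\tau_{\max}\sum_j\omega_j$. The *summary graph* has an edge $i\to j$, possibly a loop, if some node of $\mathbf X^i$ is a parent of some node of $\mathbf X^j$.

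The listed periods need not be minimal. The minimal periods divide them, so our hardness results hold for minimal periods as well.

We use the walk form of d-separation (Shachter, 1998). A walk, which may repeat nodes, is *open* given $Z$ if all its colliders and none of its non-colliders lie in $Z$. Two nodes are d-separated if no open walk joins them. For $Z=\emptyset$, this means that they have no common ancestor.

**Definition 2.2** (*Queries*).

- **Influence.** Given $\mathcal G$ and $i\ne j$, is some node of $\mathbf X^i$ an ancestor of some node of $\mathbf X^j$?
- **Separation.** Given $\mathcal G$, a number $L$ in unary, and a set $Z$ and distinct nodes $u,v\notin Z$ with times in $[-L,0]$, does $Z$ d-separate $u$ from $v$?

Any other window can be moved to $[-L,0]$ by rotating the index sets.

**Definition 2.3** (*Age and Lineage*). We write $X\langle a\rangle$ for $X_{-a}$ and call $a$ its *age*. If every node has at most one parent, the *lineage* of a node is the sequence consisting of the node, its parent, its parent's parent, and so on.

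**Definition 2.4** (*Clock Automaton*). Let $p_1,\dots,p_k$ be distinct odd primes with product $M$. A clock automaton has states $0,\dots,S-1$. Each state $q$ has an index $l(q)\in[k]$ and a map $\mathrm{next}_q$ from residues modulo $p_{l(q)}$ to states. A *configuration* is a pair $(q,c)$ with $c\in\mathbb Z$, and a *run* proceeds by
$$(q,c)\mapsto\big(\mathrm{next}_q(c\bmod p_{l(q)}),\,c+1\big).$$

### 2.2 Assumptions

The graphical results need only Definition 2.1. For distributions, we use the assumptions of Gao et al.:

- **A1–A3.** Causal sufficiency, the causal Markov condition and faithfulness hold.
- **A4–A5.** Every edge points strictly forward in time.
- **A6.** Different mechanisms of a variable have different parent index sets.
- **A7.** The Markov chains formed by consecutive blocks of $\lceil(\tau_{\max}+1)/\Omega\rceil\Omega$ time slices are irreducible and aperiodic.

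## 3 The Unrolling Algorithm and Its Limits

We first give an algorithm for Separation. Section 3.1 then shows when its dependence on $\Omega$ can be removed.

> **Algorithm 1** (Separation by unrolling)
>
> 1. Let $\mathcal G_L$ be the subgraph on times $[-L,0]$. Let $\partial$ be the set of earlier nodes with a child in this window.
> 2. For each pair $a,b\in\partial$, allowing $a=b$:
>    - Explore the pairs obtained from $(a,b)$ by repeatedly replacing the later node, or the first in a tie, by one of its parents. Identify pairs that differ by a common time shift divisible by $\Omega$.
>    - If a pair $(c,c)$ is reached, add a new root to $\mathcal G_L$. Its children are the children of $a$ and of $b$ in the window.
> 3. Return whether $Z$ d-separates $u$ from $v$ in $\mathcal G_L$.

**Overview of Algorithm 1.** The infinite past affects the window only through common ancestors. Step 2 finds them by moving two nodes backward together. The nodes stay within $\tau_{\max}$ steps of each other, so the search is finite.

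### 3.1 Theoretical Guarantees

We state the two theorems first, followed by three lemmas on which they rest. Complete proofs are in the appendix.

**Theorem 3.1.**

**(a)** *If the periods are pairwise coprime, then $\mathbf X^i$ influences $\mathbf X^j$ if and only if the summary graph has a directed path from $i$ to $j$.*

**(b)** *Influence is PSPACE-complete. This holds even if every node has at most one parent and the periods are pairwise coprime except for one pair, whose greatest common divisor is 2.*

**(c)** *Separation is PSPACE-complete. This holds even if $Z=\emptyset$, the periods are pairwise coprime, every node has at most one parent, the summary graph is one directed cycle, and all variables but one have only two distinct parent index sets.*

Unless NP = PSPACE, therefore, no complete criterion for either query has short, efficiently checkable witnesses.

For a directed graph $D$, let $s(D)$ be the size of its largest strongly connected component. Let $d(D)$ be the largest number of distinct vertices on a directed walk whose last vertex lies on a cycle. Loops count as cycles, and $d(D)=0$ if $D$ is acyclic. Note that $s(D)\le\max(d(D),1)$. A parameter is *effectively unbounded* on a class if a member with parameter at least $k$ can be constructed in time polynomial in $k$.

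**Theorem 3.2.** *Let $\mathcal C$ be a class of directed graphs closed under taking subgraphs. Restricted to summary graphs in $\mathcal C$, Separation is*

1. *in P, if $d$ is bounded on $\mathcal C$;*
2. *coNP-complete, if $s$ is bounded and $d$ is effectively unbounded;*
3. *PSPACE-complete, if $s$ is effectively unbounded.*

Apart from the effectiveness condition, these cases are exhaustive. Acyclic summary graphs fall in the first case, and chains ending in a loop fall in the second. Large feedback components of any shape fall in the third.

**Lemma 3.3.** *Algorithm 1 is correct and takes time $\Omega\cdot\mathrm{poly}(N+L)$. Influence can be decided in time $\Omega\cdot\mathrm{poly}(N)$. Both problems are in PSPACE.*

*Proof sketch.* An open walk has no collider outside the window. Each excursion into the past thus climbs to a common ancestor and returns. The search for this ancestor has $\Omega\cdot\mathrm{poly}(N)$ states, each described by polynomially many bits. ∎

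For the lower bounds, we use formulas $\Phi=\exists y_1\forall y_2\cdots\exists y_{m-1}\forall y_m\,\varphi$ with $\varphi$ in conjunctive normal form (CNF). Deciding their truth is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Lemma 3.4.** *Given $\Phi$ and $k=2m$ distinct odd primes in unary, one can construct in polynomial time a clock automaton with a state $q_0$ and absorbing states $\mathrm{acc}$ and $\mathrm{rej}$ such that:*

1. *every run reaches $\mathrm{acc}$ or $\mathrm{rej}$ within $M$ times polynomially many steps;*
2. *for every $c$, the run from $(q_0,c)$ reaches $\mathrm{acc}$ if and only if $\Phi$ is true.*

*Proof sketch.* The truth of $\Phi$ is encoded by a product of $8^m$ permutations of five points. The automaton stores the partial product. It cannot store its position in the product, but it can recompute any digit of that position from the clocks. ∎

**Lemma 3.5.** *Take a clock automaton on an even number $k$ of primes, all greater than $k$. In polynomial time, one can construct a semi-stationary graph with summary graph*
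$$H\leftarrow C^1\leftarrow\cdots\leftarrow C^k\leftarrow H$$
*and the following properties. Every node has at most one parent. The period $W$ of $H$ is a power of two, and $C^l$ has period $p_l$ and two distinct parent index sets. There are distinct nodes $\nu(q,c)$, of age in $[Wc,W(c+1))$, such that the nodes of this form on the lineage of $\nu(q,c)$ are exactly those of the run from $(q,c)$.*

*Proof sketch.* The state is stored in the age modulo $W$. Each $C^l$ has lag 1, except once per period, when it has lag 3. After one trip around the cycle, $H$ sees whether the lineage was delayed, but not by which variable. To test $p_l$, it sends the lineage around $k$ times at the same phase modulo $p_l$. Each other prime can cause the first delay on at most one of these trips. Hence all $k$ trips are delayed exactly when the phase is the exceptional one for $C^l$. ∎

## 4 Consequences

### 4.1 Binary Models, Linear Models and Running Time

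The hardness is not confined to rare phases or weak effects.

**Corollary 4.1.** *For binary semi-stationary models satisfying A1–A7, with rational probabilities written in binary and periods as in Theorem 3.1(b), it is PSPACE-hard to distinguish the following cases:*

- *two given series $\mathbf X$ and $\mathbf Y$, with uniform marginals, are independent;*
- *$P(X_t=Y_t)\ge0.99$ for every $t$.*

A periodic linear model $\mathbf X_t=A_t\mathbf X_{t-1}+\epsilon_t$ is stable when $A_\Omega\cdots A_1$ has spectral radius below one.

**Corollary 4.2.** *Let row $j$ of $A_t$ have period $\omega_j$, with the periods pairwise coprime and all entries in $\{0,2\}$. It is PSPACE-hard to decide whether the spectral radius of $A_\Omega\cdots A_1$ is $0$ or $2^\Omega$.*

SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $m$ variables cannot be decided in time $O(2^{(1-\varepsilon)m})$ (Impagliazzo and Paturi, 2001).

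**Corollary 4.3.** *Under SETH, for no $\varepsilon>0$ can Separation be decided in time $\Omega^{1-\varepsilon}\mathrm{poly}(N+L)$, even under the restrictions of Theorem 3.1(c).*

### 4.2 Case Study

Some graphs met in practice are easy to read whatever their periods. The next argument follows Gerhardus et al. (2023, Section 4.1).

**Proposition 4.4.** *If $X^j_{t-1}\in\mathrm{Pa}(X^j_t)$ for all $j$ and $t$, then Influence is reachability in the summary graph, and Separation is in P.*

*Proof.* A summary edge $i\to j$ occurs at arbitrarily early times. Using the lag-one edges before and after it, every sufficiently early node of $\mathbf X^i$ is an ancestor of a given $X^j_t$. The same follows along summary paths. Hence two nodes have a common ancestor exactly when their variables have one in the summary graph. This test replaces the search in Algorithm 1. ∎

In the climate graph of Gao et al. (2023, Table 1), every estimated parent set contains the variable's own previous value. The summary graph contains the cycle $\mathrm{wp}\to\mathrm{ta}\to\mathrm{cp}\to\mathrm{ep}\to\mathrm{wp}$. Each of the four series therefore influences the other three, although the edge $\mathrm{ta}\to\mathrm{cp}$ is absent in one phase out of three.

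## 5 Conclusions

Separate periods give a semi-stationary graph a short description, but questions about that graph can be PSPACE-complete. We located the threshold in the arithmetic of the periods for influence, and in the shape of the summary graph for d-separation.

These are worst-case results, and the constant gap in Corollary 4.1 uses exponentially small noise. The lower bounds in Theorem 3.2 use periods with common factors. We leave open the classification by shape under pairwise coprime periods, for which Theorem 3.1(c) settles the case of cycles.

# Appendix

## A Soundness of Algorithm 1

*Proof of Lemma 3.3.*

**The pair search.** Suppose the times of $a$ and $b$ differ by at most $\Delta$, where $\Delta\ge\tau_{\max}$. Replacing the later node by a parent preserves this bound. The search therefore has at most $n^2(2\Delta+1)\Omega$ states. In Algorithm 1, we may take $\Delta=\tau_{\max}$.

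If $(c,c)$ is reached, then $c$ is a common ancestor. Conversely, let $c$ be a common ancestor of two distinct current nodes. The node to be replaced is not $c$, because edges point strictly forward in time. We can thus move it one edge towards $c$. Repeating this reaches $(c,c)$.

A shortest successful search repeats no state. So if a common ancestor exists, there is one whose time differs from that of $a$ by a number with polynomially many bits.

**The window.** An open walk from $u$ to $v$ never reaches a positive time, since its latest node would be a collider outside $Z$. A maximal excursion before time $-L$ contains no collider. It therefore has the form
$$w\leftarrow a\leftarrow\cdots\leftarrow c\to\cdots\to b\to w',$$
with $w,w'$ in the window and $a,b\in\partial$. Replace it by a passage through the root added for $(a,b)$. Conversely, every passage through an added root can be replaced by such an excursion. Neither replacement changes which window nodes are colliders. This proves correctness.

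**Complexity.** Since $|\partial|\le n\tau_{\max}$, the time bound follows. Influence is reachability in the quotient of $\mathcal G$ with vertex set $[n]\times\mathbb Z/\Omega$. Both searches can be done nondeterministically in polynomial space, and NPSPACE = PSPACE (Savitch, 1970). ∎

## B Clock Automata

*Proof of Lemma 3.4.* Call a deterministic procedure *small* if it takes polynomial time and logarithmic working memory. It may consult read-only tables computed in polynomial time from $\Phi$ and the primes.

**Step 1: the formula as a product.** This is Barrington's construction. For $u\in\{0,1\}^m$, put $\mathrm{val}(u)=\varphi(u)$. For shorter strings, put $\mathrm{val}(u)=\mathrm{NAND}(\mathrm{val}(u0),\mathrm{val}(u1))$. Two levels of NAND compute $(a\wedge b)\vee(c\wedge d)$, so the value of the empty string is the truth value of $\Phi$.

With products read from left to right, the commutator of $(12345)$ and $(13542)$ is $(13254)$. By conjugation, every 5-cycle $\sigma$ admits 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\sigma^{-1}$. Fix such a choice for each $\sigma$.

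Define a word $w(u,\sigma)$ of $8^{m-|u|}$ permutations. If $|u|=m$, it is the letter $\sigma$ when $\varphi(u)$ holds and the identity otherwise. If $|u|<m$, it consists of eight blocks of equal length:
$$w(u0,\alpha),\quad w(u1,\beta),\quad w(u0,\alpha^{-1}),\quad w(u1,\beta^{-1}),\quad(\sigma,1,\dots,1),$$
followed by three blocks of identities. By induction, its product is $\sigma$ if $\mathrm{val}(u)$ is true, and $1$ otherwise.

Let $g(0),\dots,g(8^m-1)$ be the word for the empty string and a fixed 5-cycle. Given access to the digits of $z$, a small procedure computes $g(z)$. It reads the octal digits from the top, keeping only the current 5-cycle. If it meets a digit above 3, the letter is that 5-cycle when the digit is 4 and all later digits vanish, and is the identity otherwise. If all digits are at most 3, then $y_i$ is the parity of digit $i$, and $\varphi$ is evaluated literal by literal.

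**Step 2: digits from residues.** Small-space conversions of this kind are known (Dietz et al., 1994; Chiu et al., 2001), and we include a direct argument. Suppose $0\le x<M$ is accessible through its residues modulo the $p_l$. Put
$$z(x)=\lfloor 8^m x/M\rfloor.$$
Its binary digits are the first $3m$ binary digits of $x/M$. We compute any one of them by a small procedure.

The case $x=0$ is recognized from the residues. Otherwise, let $\psi_h\in(-\frac12,\frac12)$ be congruent to $2^hx/M$ modulo 1. Digit $h+1$ equals 1 exactly when $\psi_h<0$. Since $M$ is odd, the distance $\kappa_h$ from $\psi_h$ to $\frac12\mathbb Z$ is at least $1/(2M)$.

Let $u_l$ be the inverse of $M/p_l$ modulo $p_l$. The Chinese remainder theorem gives
$$\psi_h\equiv\sum_{l=1}^k\frac{(2^hu_lx)\bmod p_l}{p_l}\pmod 1 .$$
Round each term to the nearest multiple of $1/(16k)$ and add modulo 1. This small procedure estimates $\psi_h$ to within $1/32$ on the circle.

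If the estimate is at least $1/16$ from $\frac12\mathbb Z$, it determines the sign of $\psi_h$. Otherwise $\kappa_h<3/32$, and so $\kappa_{h+1}=2\kappa_h$. In that case, $\psi_{h+1}$ has the same sign as $\psi_h$ if the estimate is near $0$, and the opposite sign if it is near $\frac12$. We pass to $h+1$ and keep one bit for the accumulated sign changes. Since the distance doubles each time, this stops after at most $\log_2M$ repetitions.

**Step 3: rounds.** Since $M\ge9^m>8^m$, the value $z(x)$ rises from $0$ to $8^m-1$ in increments of 0 or 1 as $x$ runs from $0$ to $M-1$.

Keep a *record*, which is either "waiting" or a pair $(\gamma,b)$ of a permutation and a bit. A *round* with input $x$ acts as follows.

- If $x=0$ and the record is "waiting", it becomes $(g(0),0)$.
- If $x=0$ and the record is $(\gamma,b)$, the round accepts when $\gamma\ne1$ and rejects otherwise.
- If $x\ne0$ and the record is $(\gamma,b)$ with $z(x)\not\equiv b\pmod 2$, it becomes $(\gamma\,g(z(x)),1-b)$.
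- In all other cases, nothing changes.

Suppose successive rounds receive successive inputs modulo $M$. From any record, they accept or reject within $2M$ rounds. From "waiting", they multiply each $g(z)$ exactly once and in order, so they accept exactly when $\Phi$ is true.

**Step 4: the automaton.** By Steps 1 and 2, a round is a small procedure that reads one residue at a time. Pad it to exactly $R$ steps, where $R$ is a polynomially bounded power of two.

The states are $\mathrm{acc}$, $\mathrm{rej}$, and all pairs of a memory content and a step number $0\le r<R$. There are polynomially many. In step $r$ with counter $c$, a request for $x\bmod p_l$ is answered by $(c-r)R^{-1}\bmod p_l$. After step $R-1$, the automaton accepts, rejects, or starts a new round with the updated record and otherwise empty memory. Invalid memory contents, and rounds that have not finished, lead to $\mathrm{rej}$.

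A round starting at counter $c$ thus receives $x=cR^{-1}\bmod M$, and the next receives $x+1\bmod M$. Every run is absorbed within $(2M+1)R$ steps. Let $q_0$ start a round with the record "waiting". ∎

## C Simulation on One Cycle

*Proof of Lemma 3.5.* Put $C^{k+1}=H$. For $l\in[k]$, the parent of $C^l\langle a\rangle$ is
$$C^{l+1}\langle a+3\rangle\ \text{ if } p_l\mid a-l+1,\qquad C^{l+1}\langle a+1\rangle\ \text{ otherwise}.$$

**Probes.** Let $K$ be the least power of two greater than $3k$. Call $C^1\langle Ky\rangle$ *probe $y$*. Its lineage first meets $H$ at age
$$Ky+k+2f,\tag{1}$$
where $0\le f\le k$ counts the edges of lag 3. Until the first such edge, the lineage is at $C^l\langle Ky+l-1\rangle$. There it takes lag 3 exactly when $p_l\mid y$. Hence
$$f=0\iff\gcd(y,M)=1.\tag{2}$$

Put $B=k\max_lp_l^2$. Let $Q$ be the least power of two with $Q\ge SB$, and let $W=KQ$. Since $k+2f<K$, the age (1) modulo $W$ determines both $y\bmod Q$ and $f$.

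We may therefore give that node of $H$ the probe $y+j$ as its parent, where $j\in[2Q]$ is any function of $y\bmod Q$ and $f$. This rule has period $W$, and its lags $Kj-k-2f$ lie in $[2W]$.

**The parents of $H$.** For a state $q$ with $p=p_{l(q)}$, and for $0\le\rho<p$ and $0\le r<k$, define
$$e(q,\rho,r)=qB+\rho+p(k\rho+r).$$
For fixed $q$, these numbers increase strictly in the lexicographic order of $(\rho,r)$ and lie in $[qB,(q+1)B)$. So they are all distinct and smaller than $Q$.

After probe $Qc+e(q,\rho,r)$, the next probe is
$$\begin{cases}
Qc+e(q,\rho+1,0)&\text{if } f=0\text{ and }\rho<p-1,\\
Qc+e(q,\rho,r+1)&\text{if } f>0\text{ and }r<k-1,\\
Q(c+1)+e(q',0,0)&\text{if } f>0\text{ and }r=k-1,
\end{cases}$$
where $q'=\mathrm{next}_q\big({-(qB+\rho)Q^{-1}}\bmod p\big)$. Each increment lies in $[2Q]$ and does not depend on $c$. All other nodes of $H$ have no parent. Let $\nu(q,c)$ be probe $Qc+e(q,0,0)$.

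**Correctness.** Fix $q$, $c$ and $\rho$. As $r$ varies, the $k$ numbers $Qc+e(q,\rho,r)$ form an arithmetic progression with difference $p$. All are congruent to $Qc+qB+\rho$ modulo $p$.

If this residue is zero, then (2) gives $f>0$ for all $k$ probes. If it is nonzero, then $p$ divides none of the numbers. Each of the other $k-1$ primes exceeds $k$, and so divides at most one of them. Some probe therefore has $f=0$.

Starting from $\nu(q,c)$, the lineage thus tries $\rho=0,1,\dots$ and moves past every value until it reaches the unique one with $p\mid Qc+qB+\rho$. For this value, $-(qB+\rho)Q^{-1}\equiv c\pmod p$. The next node of the form $\nu(\cdot,\cdot)$ is therefore $\nu(\mathrm{next}_q(c\bmod p),c+1)$. All periods and lags are polynomially bounded, and the index sets can be written down in polynomial time. ∎

## D Theorems

*Proof of Theorem 3.1.*

**(a)** A directed path in $\mathcal G$ projects to a walk in the summary graph. Conversely, take a summary path $i=j_0\to\cdots\to j_\ell=j$ with distinct vertices. For each $h\in[\ell]$, choose $r_h$ and $\tau_h$ with $(j_{h-1},\tau_h)\in\mathrm{pInd}^{j_h}_{r_h}$. The congruences
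$$t+\tau_1+\dots+\tau_h\equiv r_h\pmod{\omega_{j_h}},\qquad h\in[\ell],$$
have pairwise coprime moduli, so they have a solution $t$. The path then occurs in $\mathcal G$, starting at $X^i_t$.

For (b) and (c), membership in PSPACE is Lemma 3.3. Given $\Phi$, put $k=2m$ and take the $k$ smallest primes greater than $k$. They are $O(k\log k)$. Apply Lemmas 3.4 and 3.5.

**(c)** Consider $\nu(q_0,0)$ and $\nu(\mathrm{acc},0)$, whose ages lie in $[0,W)$. The lineage of the second contains $\nu(\mathrm{acc},c)$ for every $c\ge0$. Two lineages that meet coincide from then on. These two therefore meet exactly when the run from $(q_0,0)$ reaches $\mathrm{acc}$. So the nodes are d-separated by $\emptyset$ exactly when $\Phi$ is false. PSPACE is closed under complement, and hardness follows.

**(b)** The ages in (1) are even, so the nodes of $H$ of odd age are still unused. Add variables $X$ and $Y$, and set the following parents:

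- $X\langle a\rangle$ has parent $X\langle a+1\rangle$.
- $Y\langle a\rangle$ has parent $H\langle a'\rangle$, where $a'$ is the least odd number greater than $a$.
- For odd $a$, $H\langle a\rangle$ has parent $\nu(q_0,\lfloor a/W\rfloor+1)$.
- For $a$ as in (1) with $y\equiv e(\mathrm{acc},0,0)\pmod Q$, the parent of $H\langle a\rangle$ is changed to $X\langle a+1\rangle$.

The periods of $X,Y,H,C^1,\dots,C^k$ are $1,2,W,p_1,\dots,p_k$. Only $Y$ and $H$ share a factor, namely 2.

The lineage of every node of $Y$ reaches some $\nu(q_0,c)$. It then enters $X$ exactly when the run reaches $\mathrm{acc}$. If $\Phi$ is true, every node of $Y$ has an ancestor in $X$. If $\Phi$ is false, none does. ∎

*Proof of Theorem 3.2.* By Appendix A, the upper bounds reduce to deciding whether $a,b\in\partial$ have a common ancestor.

**Case 1.** Let $d\le d_0$ on $\mathcal C$, with $d_0\ge1$. Follow a directed path backward from $a$. Within $n$ edges, it either ends or reaches a variable on a cycle of the summary graph. From that node onward, it uses at most $d_0$ variables.

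It therefore suffices to try all ancestors $a'$ of $a$ and $b'$ of $b$ within $n$ edges, and all sets $U$ of at most $2d_0$ variables that include theirs. There are polynomially many choices. For each, run the pair search from $(a',b')$ in the subgraph on $U$. This subgraph has a period of at most $N^{2d_0}$, and we may take $\Delta=(n+1)\tau_{\max}$. The total time is polynomial.

**Case 2, membership.** Let $s\le s_0$ on $\mathcal C$. Adding roots to $\mathcal G_L$ never destroys an open walk. To certify d-connection, it thus suffices to certify the common ancestors behind some of the roots.

By Appendix A, each such ancestor can be chosen with a time of polynomially many bits. Each of the two paths from it visits a strongly connected component of the summary graph in at most one stretch. The certificate lists the first and last node of every stretch.

Edges between stretches are checked in the index sets. To check a stretch, restrict to its component, subdivide the edges so that all lags are one, and reduce time modulo the component's period. That period is at most $N^{s_0}$, so the quotient has polynomial size. The stretch exists exactly when the quotient has a walk of the prescribed length between its endpoints. Repeated squaring of the Boolean adjacency matrix decides this in polynomial time. Hence Separation is in coNP.

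**Case 2, hardness.** Let $\varphi$ be a CNF formula with $\ell-1$ literal occurrences, listed clause by clause. Take $D\in\mathcal C$ with $d(D)\ge s_0(\ell+1)$. Some walk in $D$ meets at least $\ell+1$ components and ends in one that contains a cycle.

A longest-path computation in the acyclic graph of components then yields a simple path $v_0\leftarrow v_1\leftarrow\cdots\leftarrow v_\ell$. Here $v_0$ lies on a simple cycle $\Gamma$, and the other vertices lie outside its component.

Give the Boolean variables $y_l$ distinct primes $p_l>s_0$ of polynomial size. An integer $x$ encodes the assignment in which $y_l$ is true exactly when $p_l\mid x$. Make the edges of $\Gamma$ and the edge $v_1\to v_0$ present at all times, with lag 3.

For $1\le h<\ell$ and $e\in\{0,1,2\}$, the parent of $v_h\langle3c+e\rangle$ is $v_{h+1}\langle3(c+1)+e'\rangle$, chosen as follows. If $e=2$, then $e'=2$. Otherwise, let $b=1$ if $e=1$ or literal $h$ is true under the assignment encoded by $c-h$, and let $b=0$ if not.

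- If literal $h$ does not end its clause, then $e'=b$.
- If it ends its clause and $b=0$, there is no parent.
- If it ends its clause and $b=1$, then $e'=2$ for the last clause and $e'=0$ for the others.

The period of $v_h$ is three times one of the primes, and the summary graph is a subgraph of $D$.

All ancestors of $v_0\langle2\rangle$ have age congruent to 2 modulo 3. They include $v_\ell\langle3(|\Gamma|r+\ell)+2\rangle$ for every $r\ge0$.

A backward path from $v_0\langle0\rangle$ that leaves $\Gamma$ after $r$ laps evaluates $\varphi$ on the assignment encoded by $|\Gamma|r$. It can reach an age congruent to 2 exactly when that assignment satisfies $\varphi$, and it does so at the node just listed. Since $|\Gamma|\le s_0<p_l$, every assignment occurs for some $r$. The two nodes are thus d-separated by $\emptyset$ exactly when $\varphi$ is unsatisfiable.

**Case 3.** Membership is Lemma 3.3. Take the automaton of Lemma 3.4 on the first $k=2m$ odd primes. Choose $D\in\mathcal C$ with distinct vertices $w_1,\dots,w_k$ in one strongly connected component. Choose a closed walk $v_0\leftarrow v_1\leftarrow\cdots\leftarrow v_\ell=v_0$ of polynomial length through all of them, and put $W=2S\ell$.

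For $0\le h<\ell$, a state $q$ and a bit $b$, set the edge
$$v_h\langle Wc+2Sh+2q+b\rangle\ \leftarrow\ v_{h+1}\langle Wc+2S(h+1)+2q'+b'\rangle .$$
Here $(q',b')=(\mathrm{next}_q(c\bmod p_{l(q)}),1)$ if $b=0$ and $v_h=w_{l(q)}$, and $(q',b')=(q,b)$ otherwise. When $h=\ell-1$, the bit $b'$ is then reset to 0. There are no other edges.

An age determines $(c,h,q,b)$, so every node has at most one parent. The lags lie in $[4S-1]$. The variable $w_l$ has period $Wp_l$, and the others have period $W$. Each lap of the walk performs exactly one transition. As in Theorem 3.1(c), the nodes $v_0\langle2q_0\rangle$ and $v_0\langle2\,\mathrm{acc}\rangle$ have a common ancestor exactly when $\Phi$ is true. ∎

## E Corollaries

*Proof of Corollary 4.1.* Use the graph from Theorem 3.1(b), which is a forest. Let a node without a parent be a fair coin. Let every other node copy its parent, flipped independently with probability $\eta\in(0,\frac12)$. In equilibrium, all nodes are uniform and different trees are independent.

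Assumptions A1, A2, A4 and A5 hold by construction. A6 holds because the parent index set determines the mechanism. A7 holds because all transition probabilities are positive.

Faithfulness of binary tree models is known (Becker et al., 2000), and the check here is short. Suppose $u$ and $v$ are d-connected given a finite set $Z$. Then they lie in one tree, and the path between them avoids $Z$. Fix the values of $Z$ and sum out the remaining nodes. The joint table of $(u,v)$ is proportional to $D_0FD_1\cdots FD_r$, where the $D_i$ are positive diagonal matrices and $F$ is the flip matrix. Since $\det F=1-2\eta\ne0$, the table has rank two. So $u$ and $v$ are conditionally dependent.

If $\Phi$ is false, no node of $Y$ lies in the tree that contains $X$, and the two series are independent. If $\Phi$ is true, the lineage of $Y_t$ enters $X$ within $T=((2M+1)R+5)W$ time steps. Then $X_t$ and $Y_t$ are joined by a path of at most $2T$ edges, and $P(X_t\ne Y_t)\le2T\eta$. Take $\eta=1/(200T)$, which has polynomially many bits. ∎

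*Proof of Corollary 4.2.* Modify the automaton of Lemma 3.4 so that $\mathrm{acc}$ leads to $q_0$, and apply Lemma 3.5. Delete the parents of the nodes (1) with $y\equiv e(\mathrm{rej},0,0)\pmod Q$.

If $\Phi$ is true, the lineage of $\nu(q_0,0)$ is infinite. Suppose $\Phi$ is false. Every lineage reaches $H$, and the rules of Appendix C then either end it or lead it to some $\nu(q,c)$. From there it reaches $\mathrm{rej}$, possibly after one restart at $q_0$, and ends. Lineage lengths are $\Omega$-periodic in time, so they are bounded.

Give each variable a chain of $\tau_{\max}-1$ delay variables of period 1, and route its outgoing edges through this chain. All lags become one, and the periods remain pairwise coprime. Give every edge the coefficient 2.

Row $j$ of $A_t\cdots A_{t-r+1}$ has the single nonzero entry $2^r$ if the lineage of $X^j_t$ has at least $r$ edges. Otherwise it is zero. Hence $\Pi=A_\Omega\cdots A_1$ is nilpotent if $\Phi$ is false. If $\Phi$ is true, the infinite lineage visits a time divisible by $\Omega$. Then $\|\Pi^r\|_\infty=2^{r\Omega}$ for all $r$, and the spectral radius is $2^\Omega$. ∎

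*Proof of Corollary 4.3.* Let $\varphi$ be a CNF formula of fixed clause width on $m$ variables, with $m$ large. List the primes $p_1<p_2<\cdots$ greater than $m$. Take the least even $k$ with $\sum_{l\le k}\lfloor\log_2p_l\rfloor\ge m$. Then $k=O(m/\log m)$, every $p_l$ exceeds $k$, and
$$\log_2M\le m+k+O(\log m)=(1+o(1))m .$$

Read an assignment from $x$ by concatenating the lowest $\lfloor\log_2p_l\rfloor$ bits of each $x\bmod p_l$ and keeping the first $m$. Every assignment arises from some $0\le x<M$.

Let a round accept if this assignment satisfies $\varphi$. Otherwise, let it reject if $x=M-1$ and continue if not. This is a small procedure, so Step 4 of Appendix B turns it into a clock automaton. The run from $(q_0,0)$ begins at $x=0$ and accepts exactly when $\varphi$ is satisfiable.

The construction of Theorem 3.1(c) now gives an instance with $N+L=\mathrm{poly}(m)$ and $\Omega=WM=2^{(1+o(1))m}$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\varepsilon+o(1))m}$ for every fixed clause width, contrary to SETH. ∎
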